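# A SHORT CONVERGENCE PROOF FOR THE REDISTRIBUTED PROXIMAL BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hare and Sagastizábal showed that their redistributed proximal bundle method approaches stationary points of a function that is lower-$\mathcal C^2$ around a compact level set, provided the convexification parameter settles above a threshold determined by the function. We give a short, self-contained proof of this theorem. Bundle elements are treated as quadratic functions that do not depend on the prox-center. One scalar sequence then satisfies the same estimates at serious and at null steps, and a single passage to the upper limit replaces the two usual asymptotic arguments. The proof also shows that the predicted decrease tends to zero along the whole run, whether or not the threshold is reached. Two examples show that neither the threshold condition nor regularity across the boundary of the level set can be dropped.

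**Key words.** nonconvex optimization, nonsmooth optimization, bundle method, lower-$\mathcal C^2$, aggregation

**AMS subject classifications.** Primary, 90C26, 49J52; Secondary, 65K10

## 1. Introduction.

This paper concerns the problem

$$\min_{x\in\mathbb R^N} f(x),$$

where $f$ may be nonsmooth and nonconvex, and is known through an oracle returning a value and one subgradient. The redistributed bundle method of Hare and Sagastizábal [6] builds cutting planes for $f$ plus a quadratic term, whose coefficient $\eta$ is raised whenever a linearization error turns negative. Their main result, [6, Thm. 1], applies when $f$ is lower-$\mathcal C^2$ around a compact level set. It says that if $\eta$ settles above a threshold $\rho^{id}$, then the prox-centers accumulate only at stationary points.

The proof in [6] separates two regimes. For a final run of null steps, it verifies six conditions on the models and invokes [5, Thm. 6], the convergence theorem of an algorithm for computing proximal points. Infinitely many serious steps are handled by a second argument. Later analyses keep this division. Hare, Sagastizábal, and Solodov [7] prove one theorem for each regime, for a variant with inexact data and a safeguarded choice of $\eta$. The framework of [1] addresses the sequence of serious steps. The complexity results in [9], [10] concern methods that are given a weak convexity constant, and they bound null and serious steps separately.

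Our proof does not need the division. Let $V_n\ge0$ be the amount by which the optimal value of the $n$th subproblem lies below the value of $f$ at the prox-center, and let $r_n$ be the distance between consecutive trial points. Once the parameters have settled, every iteration, serious or null, satisfies

$$V_{n+1}+\frac\mu2r_n^2\le V_n+o(1)\qquad\text{and}\qquad V_{n+1}\le mV_n+Kr_n,$$

where $\mu,K>0$ are constants and $m\in(0,1)$ is the parameter of the descent test. Along a subsequence on which $V_{n+1}$ tends to its upper limit $\bar V$, the first estimate forces $r_n\to0$, and the second gives $\bar V\le m\bar V$. So $V_n\to0$, and the theorem follows in a few lines. We never compute or approximate a proximal point of $f$, and we take no limits of subgradients. Nothing is quoted beyond textbook facts on convex functions and subgradients.

Several ingredients are known. At a null step, our two estimates are forms of the classical ones of Correa and Lemaréchal [2]; see [11] for a recent account, and [4] for a null-step recursion on $V_n$. Viewing short serious steps as perturbed null steps is an idea found in Kiwiel's monograph [8]. Concave quadratic minorants are a standard tool for weakly convex functions [3, Lem. 2.1], and the re-centering of models in [9] is closely related to identity (3) below. Our contribution is to put the estimates in a form that survives a change of center, so that one argument proves the whole theorem.

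Section 2 fixes the assumption and derives the constants we need. Section 3 rewrites the bundle, and section 4 states the algorithm and shows that its parameters settle. The convergence proof is in section 5. Section 6 contains the two examples, and section 7 concludes.

## 2. Background and assumptions.

We write $\partial f$ for the limiting subdifferential [12, Def. 8.3] and call $\bar x$ *stationary* if $0\in\partial f(\bar x)$. A function $f$ is *lower-$\mathcal C^2$* on an open set if each point of that set has an open ball around it on which $f+\frac r2|\cdot|^2$ is finite and convex for some $r\ge0$ [12, Thm. 10.33]. On such a ball, $g\in\partial f(x)$ exactly when $g+rx$ is a subgradient of this convex function at $x$ [12, 8.8 and 8.12].

For the starting point $x^0$ and a parameter $M_0>0$, we assume the following.

$$\boxed{\begin{array}{c}\text{The set }\mathcal L_0:=\{x: f(x)\le f(x^0)+M_0\}\text{ is compact,}\\ \text{and } f \text{ is lower-}\mathcal C^2\text{ on an open set containing }\mathcal L_0.\end{array}}\tag{1}$$

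*Remark* 1. The assumption in [6] is worded in terms of a lower-$\mathcal C^2$ function $F$ that equals $f$ on $\mathcal L_0$. The analysis there, starting with the proof of [6, Prop. 1], takes $\mathcal L_0$ compact and $F=f$ on the surrounding open set, which is (1). If agreement is required on $\mathcal L_0$ alone, the theorem is false (Example 2). Remark 2 gives a version that does hold in that generality.

PROPOSITION 1. *Under* (1) *there are positive constants $L$, $\rho^{id}$, and $\varepsilon$ such that, for all $x\in\mathcal L_0$ and $g\in\partial f(x)$,*

(a) $|g|\le L$;

(b) $f(x)+\langle g,y-x\rangle-\frac{\rho^{id}}2|y-x|^2\le f(y)$ *for all* $y\in\mathcal L_0$;

(c) $f(y)\le f(x)+M_0$ *whenever* $|y-x|<\varepsilon$.

*Proof.* Finite convex functions are locally Lipschitz. Hence $\mathcal L_0$ is covered by finitely many open balls on each of which $f$ is $L$-Lipschitz and $f+\frac r2|\cdot|^2$ is convex, with common constants $L,r>0$. Choose $\varepsilon\in(0,M_0/L]$ so that every open ball of radius $\varepsilon$ centered in $\mathcal L_0$ lies in one of them. This gives (a), (c), and also (b) with constant $r$ when $|y-x|<\varepsilon$.

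By (a) and compactness, $f(x)+\langle g,y-x\rangle-f(y)$ is bounded above by a constant $C$ for $x,y\in\mathcal L_0$. So (b) holds in all cases with $\rho^{id}=\max\{r,2C/\varepsilon^2\}$. □

From now on, $\rho^{id}$ is *any* positive constant satisfying (b). That inequality says that the tangent planes of $f+\frac{\rho^{id}}2|\cdot|^2$ at points of $\mathcal L_0$ stay below this function on $\mathcal L_0$. This is the sense in which convexity on the possibly nonconvex set $\mathcal L_0$ is used in [6]. We write $D$ for the diameter of $\mathcal L_0$.

## 3. Bundling with quadratics.

An oracle answer $g\in\partial f(x)$ defines an *oracle element*, the pair of functions

$$\ell(y)=f(x)+\langle g,y-x\rangle,\qquad d(y)=\tfrac12|y-x|^2.$$

A *bundle* is a finite family $\{(\ell_i,d_i)\}_{i\in I}$ of convex combinations of oracle elements. Thus each $\ell_i$ is affine, and each $d_i$ is a nonnegative quadratic whose Hessian is the identity.

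At a prox-center $z$, the method of [6] stores an element as the quadruplet

$$(e_i,\ d_i(z),\ \Delta_i,\ g_i):=\big(f(z)-\ell_i(z),\ d_i(z),\ -\nabla d_i(z),\ \nabla\ell_i\big).\tag{2}$$

Averaging quadruplets amounts to averaging the functions, and the update formulas [6, (12)] evaluate (2) at the new center. The functions themselves never change.

Given parameters $\eta\ge0$ and $\mu>0$, put $R:=\eta+\mu$ and

$$q_i:=\ell_i-\eta d_i.$$

Since $d_i(y)=d_i(z)-\langle\Delta_i,y-z\rangle+\frac12|y-z|^2$, the cutting-planes model of [6] is

$$\begin{aligned}\varphi(y)&:=f(z)+\max_{i\in I}\big\{-e_i-\eta d_i(z)+\langle g_i+\eta\Delta_i,y-z\rangle\big\}\\&\phantom{:}=\max_{i\in I}q_i(y)+\frac\eta2|y-z|^2.\end{aligned}\tag{3}$$

The trial point $x^+$ is the unique minimizer of

$$h(y):=\varphi(y)+\frac\mu2|y-z|^2=\max_{i\in I}q_i(y)+\frac R2|y-z|^2.\tag{4}$$

We measure progress by $V:=f(z)-h(x^+)$. The algorithm uses the *predicted decrease*

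$$\delta:=f(z)+\frac\eta2|x^+-z|^2-\varphi(x^+)=V+\frac R2|x^+-z|^2.$$

By optimality of $x^+$, there are convex multipliers $\alpha_i$, positive only for indices attaining the maximum at $x^+$, such that

$$\mu(z-x^+)=\sum_{i\in I}\alpha_i(g_i+\eta\Delta_i).\tag{5}$$

The *aggregate element* is $\sum_i\alpha_i(\ell_i,d_i)$, and its quadratic is $a:=\sum_i\alpha_iq_i$. The function $a+\frac R2|\cdot-z|^2$ is quadratic with Hessian $\mu$ times the identity. At $x^+$ it equals $h(x^+)$, and its gradient vanishes there by (5). Therefore

$$a(y)+\frac R2|y-z|^2=f(z)-V+\frac\mu2|y-x^+|^2\qquad\text{for all }y.\tag{6}$$

## 4. The algorithm.

The following is Algorithm 1 of [6] in the notation above, with stopping tolerance zero. We write $z^n$ for the center at iteration $n$ and do not reset the counter at restarts. Linearization errors follow [6, (3)]; the formula for the newest error in Step 2 of [6] has a misprinted sign.

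ALGORITHM 1.

**Step 0 (Initialization).** Choose $x^0$, $M_0>0$, $\mu_0>0$, $m\in(0,1)$, and $\Gamma>1$. Set $n=0$, $z^0=x^0$, and $\eta_0=0$. The first bundle, indexed by $I_0$, consists of the oracle element at $x^0$.

**Step 1 (Subproblem).** With the data $(I_n,z^n,\eta_n,\mu_n)$, form $h_n$ as in (4). Compute its minimizer $x^{n+1}$, the multipliers, and the corresponding $a_n$, $V_n$, and $\delta_n$.

**Step 2 (New bundle).** If $\delta_n\le0$, stop. Otherwise call the oracle at $x^{n+1}$, and select a bundle $I_{n+1}$ among the elements formed since the last restart. It must contain the oracle elements at $x^{n+1}$ and $z^n$, and either the aggregate element or all elements with positive multiplier.

**Step 3 (Descent test).** If $f(x^{n+1})\le f(z^n)-m\delta_n$, set $z^{n+1}=x^{n+1}$ (*serious step*). Otherwise set $z^{n+1}=z^n$ (*null step*).

**Step 4 (Convexification).** With $\max\emptyset=-\infty$, let

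$$\eta^{\min}=\max\left\{\frac{\ell_i(z^{n+1})-f(z^{n+1})}{d_i(z^{n+1})}: i\in I_{n+1},\ d_i(z^{n+1})>0\right\}.$$

Set $\eta_{n+1}=\Gamma\eta^{\min}$ if $\eta^{\min}>\eta_n$, and $\eta_{n+1}=\eta_n$ otherwise. Set $\mu_{n+1}=\mu_n$.

**Step 5 (Restart test).** If $f(x^{n+1})>f(z^n)+M_0$, *restart*: replace the values from Step 4 by $\eta_{n+1}=\eta_n$ and $\mu_{n+1}=\Gamma\mu_n$, and keep only the oracle element at $z^n$. In either case, increase $n$ by one and go to Step 1.

LEMMA 1 (the parameters settle). *Assume* (1), *and suppose Algorithm* 1 *does not stop. Then $f(z^n)$ is nonincreasing, $z^n\in\mathcal L_0$, and*

$$\ell_i-\rho^{id}d_i\le f\quad\text{on }\mathcal L_0\qquad\text{for all }n\text{ and all }i\in I_n.\tag{7}$$

*For all large $n$ there is no restart, $x^{n+1}\in\mathcal L_0$, and $(\eta_n,\mu_n)$ equals a fixed pair $(\bar\eta,\bar\mu)$.*

*Proof.* Since $\delta_n>0$, the values $f(z^n)$ do not increase. So $\mathcal L_0$ contains every center and every trial point that does not cause a restart. Each element used in Step 1 is therefore an average of oracle elements at points of $\mathcal L_0$. Averaging Proposition 1(a) and (b) gives $|g_i|\le L$ and (7). Likewise, $|\Delta_i|\le D$.

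By (7), $\eta^{\min}\le\rho^{id}$ in every iteration without a restart, so $\eta_n\le\Gamma\rho^{id}$ for all $n$. The first change of $\eta_n$ makes it positive, and each later change multiplies it by more than $\Gamma$. Hence there are finitely many changes.

Finally, (5) gives $|x^{n+1}-z^n|\le(L+\Gamma\rho^{id}D)/\mu_n$. Each restart multiplies $\mu_n$ by $\Gamma$, and Proposition 1(c) excludes restarts once this bound is below $\varepsilon$. □

## 5. Convergence theory.

In this section $n$ is large enough for Lemma 1 to apply. We abbreviate

$$\mu:=\bar\mu,\qquad R:=\bar\eta+\bar\mu,\qquad K:=L+RD,\qquad r_n:=|x^{n+2}-x^{n+1}|.$$

The quadratic $q_i=\ell_i-\bar\eta d_i$ of an element is now the same at every iteration.

### 5.1. Model estimates.

LEMMA 2 (estimates valid at both kinds of step). *Under the hypotheses of Lemma* 1, *for all large $n$,*

$$\frac\mu2|x^{n+1}-z^n|^2\le V_n\le\delta_n,\tag{8}$$

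$$V_{n+1}+\frac\mu2r_n^2\le V_n+RD\,|z^{n+1}-z^n|,\tag{9}$$

$$V_{n+1}\le mV_n+Kr_n.\tag{10}$$

*Proof.* For $i\in I_n$ we have $q_i(z^n)\le f(z^n)$. This holds by Step 4 if $d_i(z^n)>0$, and by (7) otherwise. Thus $a_n(z^n)\le f(z^n)$, and (6) with $y=z^n$ gives the first inequality in (8). The second follows from the formula for $\delta$.

The other two estimates are lower bounds on $h_{n+1}(x^{n+2})=f(z^{n+1})-V_{n+1}$.

Either choice in Step 2 ensures $\max_{i\in I_{n+1}}q_i\ge a_n$. The function $\frac R2|x^{n+2}-\cdot|^2$ is $RD$-Lipschitz on $\mathcal L_0$. With (6), these facts give

$$\begin{aligned}f(z^{n+1})-V_{n+1}&\ge a_n(x^{n+2})+\frac R2|x^{n+2}-z^n|^2-RD\,|z^{n+1}-z^n|\\&=f(z^n)-V_n+\frac\mu2r_n^2-RD\,|z^{n+1}-z^n|.\end{aligned}$$

Since $f(z^{n+1})\le f(z^n)$, this proves (9).

The oracle element at $x^{n+1}$, with subgradient $g$, contributes a convex piece to $h_{n+1}$. The gradient of this piece at $x^{n+1}$ is $g+R(x^{n+1}-z^{n+1})$, which has norm at most $K$. Bounding the piece below by its tangent at $x^{n+1}$ gives

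$$V_{n+1}\le\Big[f(z^{n+1})-f(x^{n+1})-\frac R2|x^{n+1}-z^{n+1}|^2\Big]+Kr_n.$$

At a serious step the bracket is $0\le mV_n$. At a null step it is less than $m\delta_n-\frac R2|x^{n+1}-z^n|^2\le mV_n$. This proves (10). □

### 5.2. Asymptotic behavior.

THEOREM 1 (convergence of Algorithm 1). *Assume* (1), *and suppose Algorithm* 1 *does not stop. Let $\bar\eta$ be the final value of the convexification parameter. Then $\delta_n\to0$ and $x^{n+1}-z^n\to0$. If moreover $\bar\eta\ge\rho^{id}$, then every accumulation point of $\{z^n\}$ is stationary. In particular, for $\bar\eta\ge\rho^{id}$:*

(a$_1$) *if there is a last center $\hat x$, followed by infinitely many null steps, then $x^{n+1}\to\hat x$ and $\hat x$ is stationary;*

(a$_2$) *if there are infinitely many serious steps, then every accumulation point of the serious iterates is stationary.*

*Proof.* The values $f(z^n)$ are nonincreasing and bounded below. By Step 3 and (8),

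$$\frac{m\mu}2|z^{n+1}-z^n|^2\le f(z^n)-f(z^{n+1})\to0,$$

so the last term of (9) tends to zero.

Since $m<1$ and $r_n\le D$, estimate (10) shows that $\{V_n\}$ is bounded. Let $\bar V:=\limsup V_n\ge0$, and take a subsequence along which $V_{n+1}\to\bar V$. Along it, (9) gives $r_n\to0$, and then (10) gives $\bar V\le m\bar V$. Hence $V_n\to0$. By (8), $x^{n+1}-z^n\to0$, and so $\delta_n\to0$.

Now let $\bar\eta\ge\rho^{id}$. By (7) and $d_i\ge0$, every $q_i$ lies below $f$ on $\mathcal L_0$. Therefore

$$f(z^n)-V_n=\min h_n\le f(y)+\frac R2|y-z^n|^2\tag{11}$$

for all $y\in\mathcal L_0$. The inequality also holds for $y\notin\mathcal L_0$, where $f(y)>f(z^n)$. If $\bar x$ is an accumulation point of $\{z^n\}$, continuity of $f$ on $\mathcal L_0$ yields

$$f(\bar x)\le f(y)+\frac R2|y-\bar x|^2\qquad\text{for all }y\in\mathbb R^N.$$

So $0$ is a regular subgradient of $f$ at $\bar x$, and $0\in\partial f(\bar x)$. □

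Theorem 1 contains [6, Thm. 1], which asserts (a$_1$) and (a$_2$) for $\bar\eta>\rho^{id}$ and makes no claim in its alternative (b), $\bar\eta\le\rho^{id}$. Since $\delta_n\to0$ in all cases, the algorithm stops after finitely many iterations if a positive tolerance is used in Step 2.

*Remark* 2. Suppose only that $\mathcal L_0$ is compact and that $f=F$ on $\mathcal L_0$, where $F$ is lower-$\mathcal C^2$ on an open set containing $\mathcal L_0$. Then Proposition 1(a) and (b) hold for $F$, and item (c) was used only to bound the number of restarts. So Theorem 1 holds, with the same proof, for every run that has finitely many restarts and whose oracle returns subgradients of $F$ on $\mathcal L_0$.

## 6. Two examples.

The conclusion of [6] asks for a simple instance of alternative (b). In the following one, the method converges to a nonstationary point of a polynomial.

*Example* 1 (the threshold is needed). Let

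$$f(x)=x(x-1)(x-2)^2,\qquad x^0=-1,\qquad\mu_0=13,\qquad m=\tfrac12.$$

Take any $M_0$ and $\Gamma$, and keep exactly the oracle elements in the bundle. Assumption (1) holds. Since $f(-1)=18$ and $f'(-1)=-39$, we get $x^1=2$ and $\delta_0=117$. This is a null step, and it adds the cut $\ell\equiv0$.

On $(-\infty,0)$ the function $f$ is positive, decreasing, and convex. Suppose that the center is $z\in[-1,0)$, that $\eta=0$, and that the bundle consists of the zero cut and the tangents at $z$ and at earlier centers to its left. On $[z,\infty)$ the model is then the maximum of $0$ and the tangent at $z$. Put

$$(u_1,u_2,u_3,u_4)=(-z,\ 1-z,\ 2-z,\ 2-z),\qquad S=\sum_j\frac1{u_j}=\frac{|f'(z)|}{f(z)}.$$

The tangent vanishes at $y=z+1/S\in(z,0)$. This kink solves the subproblem if $13/S\le|f'(z)|$, that is, if $f(z)S^2\ge13$. The condition holds because $S^2\ge(1/u_1+2/u_3)^2\ge8/(u_1u_3)$, which gives $f(z)S^2\ge8u_2u_3\ge16$. Consequently $\delta=f(z)>0$, and

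$$f(y)=f(z)\prod_j\Big(1-\frac1{Su_j}\Big)\le\frac{f(z)}{\mathrm e}<\frac{f(z)}2.$$

So the step is serious. All linearization errors at $y$ are nonnegative, so $\eta$ stays $0$ and the situation repeats. Thus $f(z^n)\to0$ and $z^n\to0$, although $f'(0)=-4$.

The second example justifies the form of (1).

*Example* 2 (agreement on $\mathcal L_0$ is not enough). Let $C=[-1,1]^2$ and $F(x)=-\frac12|x|^2$. Put $f=F$ on $C$ and $f=2$ elsewhere. With $x^0=(\frac12,\frac14)$ and $M_0=1$, we have $\mathcal L_0=C$ and may take $\rho^{id}=1$. Let the oracle return $-x\in\partial f(x)$ for $x\in C$.

Every trial point outside $C$ causes a restart. By (5), all iterates stay on the line through $0$ and $x^0$. The centers therefore lie in the compact set $T$ of points of this line that belong to $C$ and satisfy $|x|\ge|x^0|$. No point of $T$ is stationary, because every subgradient of $f$ at $x\in T$ has second coordinate $-x_2\ne0$.

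Until a trial point falls in $C$, we have $\delta_n=|x^0|^2/\mu_n>0$, and $\mu_n$ grows. The first trial point in $C$ gives a serious step. Every element formed in $C$ satisfies $\ell_i-d_i=F$, so $\eta$ then becomes $\Gamma>\rho^{id}$ and never changes again. The algorithm cannot stop afterwards, since $\delta_n\le0$ would give $V_n\le0$, and (11) would make $z^n\in T$ stationary. So the run is infinite, $\bar\eta>\rho^{id}$, and no accumulation point of the centers is stationary.

## 7. Conclusion.

Under assumption (1), convergence of the redistributed bundle method comes down to identity (6) and the three estimates of Lemma 2. The condition $\bar\eta\ge\rho^{id}$ enters only at the end, to turn $V_n\to0$ into stationarity, and Example 1 shows that it cannot be omitted there. The joint treatment of serious and null steps relies on keeping the aggregate information when the center moves, as Algorithm 1 does. Variants that discard it at serious steps are not covered by estimate (9).

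## REFERENCES

[1] F. Atenas, C. Sagastizábal, P. J. S. Silva, and M. Solodov, *A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods*, SIAM J. Optim., 33 (2023), pp. 89–115.

[2] R. Correa and C. Lemaréchal, *Convergence of some algorithms for convex minimization*, Math. Program., 62 (1993), pp. 261–275.

[3] D. Davis and D. Drusvyatskiy, *Stochastic model-based minimization of weakly convex functions*, SIAM J. Optim., 29 (2019), pp. 207–239.

[4] M. Díaz and B. Grimmer, *Optimal convergence rates for the proximal bundle method*, SIAM J. Optim., 33 (2023), pp. 424–454.

[5] W. Hare and C. Sagastizábal, *Computing proximal points of nonconvex functions*, Math. Program., 116 (2009), pp. 221–258.

[6] W. Hare and C. Sagastizábal, *A redistributed proximal bundle method for nonconvex optimization*, SIAM J. Optim., 20 (2010), pp. 2442–2473.

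[7] W. Hare, C. Sagastizábal, and M. Solodov, *A proximal bundle method for nonsmooth nonconvex functions with inexact information*, Comput. Optim. Appl., 63 (2016), pp. 1–28.

[8] K. C. Kiwiel, *Methods of Descent for Nondifferentiable Optimization*, Lecture Notes in Math. 1133, Springer, Berlin, 1985.

[9] J. Liang, R. D. C. Monteiro, and H. Zhang, *Proximal bundle methods for hybrid weakly convex composite optimization problems*, preprint, arXiv:2303.14896, 2023; revised 2026.

[10] F.-Y. Liao and Y. Zheng, *A proximal descent method for minimizing weakly convex optimization*, preprint, arXiv:2509.02804, 2025.

[11] F.-Y. Liao and Y. Zheng, *Revisiting proximal bundle methods: Improved rates under Hölder smoothness*, preprint, arXiv:2609.15806, 2026.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Grundlehren Math. Wiss. 317, Springer, Berlin, 1998.
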